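\documentclass[review]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{A Linear--Quadratic Dichotomy for Local Spanners of Homothets, with a Construction in MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A geometric spanner is local for a family of shapes if the points inside every translated and scaled copy of a shape induce a spanner. We determine which families of planar shapes (compact, without holes, and equal to the closure of their interior) admit sparse local spanners. If the family consists, up to translation and scaling, of finitely many convex polygons, then every set of $n$ points has a local $(1+\epsilon)$-spanner with $O(n/\epsilon)$ edges, where the constant depends on the family. This is optimal, and for squares it improves the previous bound $O(\epsilon^{-3}n\log n)$. For fixed $\epsilon$, the graph is built deterministically in $O(1)$ rounds and linear total memory in the massively parallel computation (MPC) model. For every other family and every stretch factor, some sets of $n$ points need $\lfloor n^2/4\rfloor$ edges.
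\end{abstract}

\end{frontmatter}

\section{Introduction}
A geometric spanner replaces the complete Euclidean graph on a set $P$ of $n$ points by a sparse graph with almost the same distances. Often only the points of one region are available, such as a grid cell stored on one machine or a query window, and the short paths of a spanner may leave that region. A local spanner is a single graph that remains a spanner inside every region of a prescribed form.

Formally, a \emph{shape} is a nonempty compact subset of the plane that is the closure of its interior and has a connected complement. Simple polygons and convex bodies are shapes. A \emph{homothet} of $C$ is a set $x+\lambda C$ with $\lambda>0$. For a graph on $P$ with Euclidean edge lengths, let $d_D(p,q)$ be the distance in the subgraph induced by $P\cap D$. Given a family $\mathcal F$ of shapes, the graph is an \emph{$\mathcal F$-local $t$-spanner} if $d_D(p,q)\le t|pq|$ for every homothet $D$ of a member of $\mathcal F$ and all $p,q\in P\cap D$. If $D$ is convex, the induced edges lie in $D$. If it is not, we require this only of their endpoints.

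In the massively parallel computation model ($\mathbf{MPC}$)~\cite{bks}, each machine has $O(m)$ words of memory, where $m=n^\eta$ for a constant $\eta\in(0,1)$, and sends and receives $O(m)$ words per round. We assume exact arithmetic on coordinates. Aghamolaei and Ghodsi~\cite{ag} build a variant of the Yao-graph~\cite{yao} in this model from $2$-sided range queries. Ordinary spanners in $\mathbf{MPC}$ also follow from the pair decompositions of Oh and Shin~\cite{os}.

Our starting point is Lemma~4 of~\cite{ag}, which asserts that the Yao-graph is local for all polygons with sides parallel to the sides of its cones. This fails already for squares. Take $p=(0,0)$ and $q=(1,y_0)$, where $0<y_0<1$ and $pq$ is parallel to no side of a cone. Add $p'=(-\delta^2,\delta)$ and $q'=(1+\delta^2,y_0-\delta)$ for a small $\delta>0$. In both $\ell_1$ and $\ell_2$, the point $p$ prefers $q'$ to $q$, and $q$ prefers $p'$ to $p$. So $[0,1]^2$ contains just two points, and they are not adjacent. We ask for which shapes some other graph of the same size has the asserted property.

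Local spanners were introduced by Abam and Borouny~\cite{ab}, following work on half-planes and region faults~\cite{abfg}. For squares and fixed $\epsilon$ they use $O(n\log^6n)$ edges. The closest work to ours is by Ashur and Har-Peled~\cite{ah}. For any convex body they obtain $O(\epsilon^{-2}n\log\Phi)$ edges, where the spread $\Phi$ is the ratio of the largest to the smallest distance in $P$. They remove the spread for triangles, squares and regular polygons, with a linear bound for a fixed triangle. They also prove lower bounds for disks, thin triangles and the family of all axis-parallel rectangles. They ask in which cases near-linear size is possible independently of the spread.

We answer this question for all families of shapes. The results are as follows.
\begin{itemize}
\item Every fixed convex polygon admits local $(1+\epsilon)$-spanners with $O(n/\epsilon)$ edges. For fixed $\epsilon$, they are built from $2$-sided range queries in $O(1)$ rounds and $O(n)$ total memory (\Cref{thm:upper}). The new ingredient is a second set of cone queries whose apexes are not input points.
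\item Unless $\mathcal F$ consists of homothets of finitely many convex polygons, $\lfloor n^2/4\rfloor$ edges are needed in the worst case, whatever the stretch (\Cref{thm:dichotomy}). These point sets may have very large spread, but a linear bound fails even for spread at most $n^2$.
\item The dependence of the size on the aspect ratio of the polygon is logarithmic, which is optimal for every triangle (\Cref{thm:triangle}). In dimension three and higher, every convex body needs $\lfloor n^2/4\rfloor$ edges in the worst case (\Cref{thm:high}).
\end{itemize}

\Cref{table:results} compares the bounds. A local spanner is in particular a spanner, and for $n=\Omega(1/\epsilon)$ there are planar sets on which every $(1+\epsilon)$-spanner has $\Omega(n/\epsilon)$ edges~\cite{ls}. Thus, in the worst case, locality for a fixed convex polygon costs only a constant factor. We do not classify unbounded regions, regions with holes, or translates without scaling.

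\begin{table}[h]
\centering
\small
\begin{tabular}{|l|c|c|}
\hline
Homothets of & Previous bound~\cite{ah} & This paper\\
\hline\hline
A square & $O(\epsilon^{-3}n\log n)$ & $\Theta(n/\epsilon)$\\
A triangle of aspect ratio $\rho$ & $O(\epsilon^{-1}n\rho)$ & $\Theta(\epsilon^{-1}n\log\rho)$\\
Finitely many fixed convex polygons & $O(\epsilon^{-2}n\log\Phi)$ & $\Theta(n/\epsilon)$\\
Any other family of shapes & special cases & $\Theta(n^2)$\\
A convex body in $\mathbb R^d$, $d\ge3$ & -- & $\Theta(n^2)$\\
\hline
\end{tabular}
\caption{Worst-case size of a local $(1+\epsilon)$-spanner, for $0<\epsilon<1$ and large $n$.}
\label{table:results}
\end{table}

\section{Preliminaries}
The vertices of a convex polygon are its extreme points. Its \emph{aspect ratio} is its diameter divided by the least distance from a vertex to a line through two other vertices. This ratio is at least $2/\sqrt3$, and it does not increase when vertices are removed.

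\subsection{Cone Queries}
A \emph{cone} $c$ is closed and convex, has its apex at the origin, and has angle $|c|\in(0,\pi)$. Let $u$ be a line direction parallel to no nonzero vector of $c$, and let $z$ be any point of the plane. Sweep $z+c$ with a line parallel to $u$, starting at $z$. The \emph{cone query} $N(z,c,u)$ returns the first point of $P\setminus\{z\}$ that is met in $z+c$, if there is one. Ties are broken arbitrarily; we never assume general position.

For $s\in z+c$ with $s\ne z$, let $\Delta(z,c,u;s)$ be the triangle cut from $z+c$ by the line through $s$ parallel to $u$. Its \emph{apex} is $z$ and its \emph{base} is the opposite side. If $s\in P$, then $N(z,c,u)$ exists and lies in this triangle.

The next lemma is a form of the usual argument for $\Theta$-graphs~\cite{clarkson,kg}.

\begin{lemma}\label{lem:step}
Let $\Delta$ be a triangle with apex $z$. Suppose that its whole base is within distance $\delta|zq|$ of a point $q$, where $\delta\le1/8$. Then every $x\in\Delta\setminus\{z\}$ satisfies $|xq|<|zq|$, and
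\[
|zx|+t|xq|\le t|zq|\qquad\text{for all }t\ge1+8\delta .
\]
\end{lemma}
\begin{proof}
Write $x=z+\mu(s-z)$ with $s$ on the base and $0<\mu\le1$. Then $|xq|\le(1-\mu)|zq|+\mu\delta|zq|$ and $\mu|zq|/2\le|zx|\le\mu(1+\delta)|zq|$. Hence $|xq|\le|zq|-(1-4\delta)|zx|$. Finally, $(1+8\delta)(1-4\delta)\ge1$.
\end{proof}

\subsection{Cone Queries in $\mathbf{MPC}$}
Sorting $O(n)$ items takes $O(1/\eta)$ rounds, $O(n)$ total memory and $O(n\log n)$ total time, deterministically~\cite{goodrich}. A cone query is a $2$-sided range-minimum query. We answer such queries on a range tree of large fan-out, as in~\cite{ag}, and use distribution sweeping~\cite{gtvv} to keep the memory linear.

\begin{lemma}\label{lem:mpc}
For fixed $c$ and $u$, the queries $N(z,c,u)$ for $O(n)$ apexes $z$ can be answered deterministically in $O(1)$ rounds, $O(n)$ total memory and $O(n\log n)$ total time.
\end{lemma}
\begin{proof}
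Use the two sides of $c$ as coordinate axes, and give each point of $P$ its position in the sweep as a weight. Sort the points and the apexes together in both lexicographic orders, placing a point before an apex at the same location. Then $x\in(z+c)\setminus\{z\}$ if and only if $x$ follows $z$ in both orders.

Build a tree of fan-out $f=\lceil\sqrt m\rceil$ over the first order. It has $O(1/\eta)$ levels, which we process one at a time. At a given level, sort the items by their node, and within a node by the reverse of the second order. Each apex needs the lightest point that precedes it in this list, belongs to the same node, and lies in a later child.

Each machine forms a table with the lightest point that it holds in each child of its last node. We take prefix minima of these tables, entry by entry and separately for each node, on a tree of machines of fan-in $f$. A machine receives $O(f^2)=O(m)$ words in each of the $O(1/\eta)$ rounds. Every machine now knows the table for the part of its first node that is held by earlier machines. It scans its items and maintains the current table in a binary tree, at an amortized cost of $O(\log m)$ per item. Each apex keeps its best answer over all levels. The total number of rounds is $O(1/\eta^2)$.
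\end{proof}

\section{Local Spanners for Convex Polygons in $\mathbf{MPC}$}
We first treat a polygon $Q$ that is a triangle or a convex quadrilateral, and then reduce all convex polygons to these. Let $\rho\ge2$ be an upper bound on the aspect ratio of $Q$, and let $0<\theta\le1/16$. The constants hidden in all size and distance bounds of this section are absolute.

\subsection{Graded Cones and Shifted Edges}
Let $U$ be the set of at most six directions of lines through two vertices of $Q$, and put $\tau=\rho^{-5}$. Define
\[
\varphi_0=0,\qquad \varphi_{i+1}=\min\{\pi/2,\ \varphi_i+\theta\max(\sin\varphi_i,\tau)\}.
\]
This sequence exceeds $\tau$ after $O(1/\theta)$ terms and then grows by a factor $1+\Omega(\theta)$ per term. So it reaches $\pi/2$ after $O(\theta^{-1}\log\rho)$ terms. For each $u\in U$, draw the lines through the origin that make the angles $\pm\varphi_i$ with $u$. Together they cut the plane into a set $\Gamma$ of $O(\theta^{-1}\log\rho)$ cones. The set $\Gamma$ is closed under negation, no cone has a direction of $U$ in its interior, and
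\begin{equation}\label{eq:graded}
|c|\le\theta\max\{\sin\angle(x,u),\ \tau\}\qquad\text{for all }c\in\Gamma,\ x\in c\setminus\{0\},\ u\in U.
\end{equation}

\begin{lemma}\label{lem:thin}
Let $c\in\Gamma$, $u\in U$ and $s\in(z+c)\setminus\{z\}$. If $\sigma=\sin\angle(s-z,u)\ge\tau$, then $\Delta(z,c,u;s)$ is defined, and its whole base is within distance $(2|c|/\sigma)|zs|\le2\theta|zs|$ of $s$.
\end{lemma}
\begin{proof}
By \eqref{eq:graded}, $|c|\le\theta\sigma\le\sigma/2$. So the angle between $u$ and any nonzero vector of $c$ has sine at least $\sigma/2$. The claim follows from the law of sines.
\end{proof}

\begin{algorithm}[h]
\caption{Local Spanner for a Triangle or a Convex Quadrilateral}
\label{alg:local}
\begin{algorithmic}[1]
\Require{A point set $P$, the polygon $Q$, the directions $U$ and the cones $\Gamma$}
\Ensure{The edges of a $\{Q\}$-local spanner}
\For{$p\in P$, $c\in\Gamma$ and $u\in U$ \textbf{in parallel}}
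\State{Add the \emph{plain edge} from $p$ to $N(p,c,u)$.}
\EndFor
\If{$Q$ is a quadrilateral}
\For{each of the $8$ cyclic labelings $v,v^+,w,v^-$ of its vertices}
\State{$S\gets$ the cone spanned by $v-v^+$ and $v^--v$.}
\For{$a\in P$ \textbf{in parallel}}
\State{$a'\gets N(a,S,vw)$.}
\State{$z\gets$ the point with $z-a\parallel vv^-$ and $z-a'\parallel vw$.}
\State{For each $c\in\Gamma$, add the \emph{shifted edge} from $a$ to $N(z,c,wv^-)$.}
\EndFor
\EndFor
\EndIf
\end{algorithmic}
\end{algorithm}

\Cref{alg:local} defines the graph. Undefined queries are skipped, loops are dropped, and all edges are undirected. The plain edges form a $\Theta$-graph with several sweep directions. A shifted edge starts at $a$, but its other end is chosen by a query from the auxiliary apex $z$. Each point adds $O(\theta^{-1}\log\rho)$ edges.

\subsection{Paths inside Triangles}
Plain edges suffice for triangles. Ashur and Har-Peled~\cite{ah} also adapt the $\Theta$-graph for this purpose. The grading of the cones is what reduces the dependence on $\rho$ from linear to logarithmic.

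\begin{lemma}\label{lem:tri}
Let $T$ be a triangle spanned by three vertices of $Q$. The output of \Cref{alg:local} is a $\{T\}$-local $(1+16\theta)$-spanner.
\end{lemma}
\begin{proof}
Fix a homothet $D$ of $T$ and use induction on $|pq|$ over the pairs of $P\cap D$. Let $p\ne q$. Push each side of $D$ inward until it touches $p$ or $q$. This gives a homothet $D'\subseteq D$ in which one of the two points, say $p$, is a vertex, and $q$ lies on the opposite side. Let $u$ be the direction of that side, so that $\sin\angle(q-p,u)\ge1/\rho$.

The angle of $D'$ at $p$ is a union of translated cones of $\Gamma$. Choose one of them, $p+c$, that contains $q$. Then $x=N(p,c,u)$ lies in $\Delta(p,c,u;q)\subseteq D$. By \Cref{lem:thin}, we can apply \Cref{lem:step} with $\delta=2\theta$. Hence $|xq|<|pq|$, and $d_D(p,q)\le|px|+(1+16\theta)|xq|\le(1+16\theta)|pq|$.
\end{proof}

\subsection{Paths inside Quadrilaterals}
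We show that plain edges can fail only if $p$ and $q$ are close to the two ends of a diagonal and lie on different sides of it. In that case a shifted edge crosses the diagonal.

\begin{lemma}\label{lem:quad}
There is an absolute constant $\Lambda\ge16$ with the following property. If $Q$ is a convex quadrilateral and $\theta\le1/\Lambda$, then the output of \Cref{alg:local} is a $\{Q\}$-local $(1+\Lambda\theta)$-spanner.
\end{lemma}
\begin{proof}
Let $t=1+\Lambda\theta\le2$. We prove $d_D(p,q)\le t|pq|$ for all homothets $D$ at once, by induction on $|pq|$. No hidden constant below depends on $\Lambda$. We take $\Lambda$ large compared with these constants, which also makes $\theta$ small.

Let $p\ne q$. Call an edge $px$ a \emph{step} if $x\in D$ and $x$ lies in a triangle with apex $p$ whose base is within $O(\theta)|pq|$ of $q$. Steps from $q$ are defined symmetrically. By \Cref{lem:step} and the induction hypothesis, we are done as soon as we find a step.

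\medskip\noindent\emph{Reduction to the ends of a diagonal.}
As in~\cite{ah}, shrink $D$ about $p$ until $q$ is on its boundary, and then about $q$ until $p$ is on its boundary. If $p$ and $q$ lie in a triangle spanned by vertices of $D$, apply \Cref{lem:tri}. Otherwise they lie in the relative interiors of two opposite sides. Take the diameter of $D$ as the unit of length. Each of $p,q$ is at distance at least $1/\rho$ from the line of the other's side. So $1/\rho\le|pq|\le1$, and the angles between $pq$ and these two sides have sine at least $1/\rho$.

Choose $c\in\Gamma$ containing $q-p$. Let $\Delta_p$ be cut from $p+c$ by the line of $q$'s side, and let $\Delta_q$ be cut from $q-c$ by the line of $p$'s side. If either triangle lies in $D$, then a plain edge is a step, by \Cref{lem:thin}. Otherwise the base of $\Delta_p$ has an endpoint $w$ of $q$'s side in its relative interior. Likewise, the base of $\Delta_q$ has an endpoint $v$ of $p$'s side in its relative interior. Thus $w-p$ and $q-v$ are interior to $c$.

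Take the line $vw$ as the horizontal axis and write $y(\cdot)$ for the height. The direction of $vw$ belongs to $U$, so the interior of $c$ points strictly to one side of this axis, say downward. Therefore
\[
y(q)<0<y(p),
\]
and $vw$ is a diagonal. Name the other vertices $v^+$ and $v^-$, so that $p$ lies on $vv^+$ and $q$ lies on $wv^-$. Let $D^-$ be the triangle $vv^-w$.

By \Cref{lem:thin}, $|pv|,|qw|\le2\theta|pq|$. Hence $|vw|\ge|pq|/2$, and both $v$ and $w$ are within $2|c||pq|$ of the line $pq$. It follows that $\sin\angle(q-p,vw)\le8|c|$. Now \eqref{eq:graded} gives $|c|\le\theta\max\{8|c|,\tau\}$, which forces $|c|\le\theta\tau$. A second application of \Cref{lem:thin} yields
\begin{equation}\label{eq:close}
|pv|,\ |qw|\le2\theta\rho^{-4}.
\end{equation}

\medskip\noindent\emph{The neighborhood of $v$.}
Write each point as $v+\alpha(v^+-v)+\beta(v^--v)$. The quadrilateral $D$ is the intersection of its angles at $v$ and $w$. The first is $\{\alpha\ge0,\ \beta\ge0\}$. The second, which we call $W$, contains the disk of radius $1/\rho$ about $v$.

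Let $S$ be the cone of \Cref{alg:local} for the labeling $v,v^+,w,v^-$. It consists of the vectors that do not increase $\alpha$ and do not decrease $\beta$. Both of its generators have length at most $1$ and descend by at least $1/\rho$. So a vector of $S$ of length $r$ descends by at least $r/\rho$. By \eqref{eq:close}, the whole triangle
\[
B=(p+S)\cap\{y\ge y(q)\}
\]
is within $O(\theta\rho^{-3})$ of $v$. In particular, $B\subseteq W$.

For $x\in B$, the line $xq$ makes an angle $O(\theta\rho^{-2})$ with $vw$. Its angles with $vv^+$ and $wv^-$ therefore have sine at least $1/(2\rho)\ge\tau$. Also, by \eqref{eq:graded}, a cone $c'\in\Gamma$ containing $x-q$ or $q-x$ has angle $O(\theta\rho^{-2})$. So \Cref{lem:thin} gives the following.
\begin{itemize}
\item[$(*)$] For $x\in B$, every triangle $\Delta(q,c',vv^+;x)$ or $\Delta(x,c',wv^-;q)$ with $c'\in\Gamma$ has a base of length $O(\theta/\rho)$.
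\end{itemize}

Let $a$ be a lowest point of $P\cap(p+S)\cap\{y\ge0\}$; this set contains $p$. Then $a\in B$ and $\beta(a)\ge\beta(p)=0$. Together with $y(a)\ge0$, this implies $\alpha(a)\ge0$. Hence $a\in D$.

\medskip\noindent\emph{A plain edge from $q$ toward $a$.}
Choose $c_1\in\Gamma$ containing $a-q$. This vector ascends, so no vector of $c_1$ descends. The point $s=N(q,c_1,vv^+)$ lies in $\Delta(q,c_1,vv^+;a)$. Since $\beta(q)>\beta(a)$, we have
\[
y(s)\ge y(q)\qquad\text{and}\qquad\beta(s)\ge\beta(a)\ge0.
\]
By $(*)$, the base of this triangle is within $O(\theta/\rho)$ of both $v$ and $p$. So the triangle lies in $W$. If $\alpha(s)\ge0$, then $s\in D$ and $qs$ is a step. We may therefore assume $\alpha(s)<0\le\alpha(a)$. Then $s\in(a+S)\setminus\{a\}$.

\medskip\noindent\emph{The shifted edge from $a$.}
It follows that $a'=N(a,S,vw)$ exists. It is a highest point of $P\setminus\{a\}$ in $a+S$, so $y(a')\ge y(s)\ge y(q)$. It also lies in $p+S$ and is strictly lower than $a$, so $y(a')<0$ by the choice of $a$. The auxiliary apex $z$ has the same height as $a'$, and thus
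\[
y(q)\le y(z)<0 .
\]
Moreover, $z-a$ is a positive multiple of $v^--v$. Hence $z\in B$, $\alpha(z)\ge0$ and $\beta(z)\ge0$, which shows that $z\in D^-$.

As $q-z$ does not ascend, it lies in a cone $c_2\in\Gamma$ none of whose vectors ascends. The base of $\Delta(z,c_2,wv^-;q)$ lies on the line $wv^-$ and below the axis. By $(*)$, it is within $O(\theta/\rho)$ of $w$. Since $|wv^-|\ge1/\rho$, the base lies on the side $wv^-$, and the triangle lies in $D^-$. So $b=N(z,c_2,wv^-)$ belongs to $D^-$, and $ab$ is a shifted edge.

We go from $p$ to $a$ by induction, which applies because $|pa|=O(\theta\rho^{-3})<|pq|$. We then follow the edge $ab$, and go from $b$ to $q$ inside $D^-$ by \Cref{lem:tri}. Applying \Cref{lem:step} at the apex $z$ with $\delta=2\theta$, we get
\begin{align*}
d_D(p,q)&\le2|pa|+|az|+|zb|+(1+16\theta)|bq|\\
&\le2|pa|+|az|+(1+16\theta)|zq|.
\end{align*}
The points $p$, $a$ and $z$ lie in $B$, whose diameter is $O(\theta)|pq|$. So the right side is at most $(1+O(\theta))|pq|\le t|pq|$.
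\end{proof}

\subsection{An $\mathbf{MPC}$ Algorithm for Convex Polygons}

\begin{theorem}\label{thm:upper}
Let $C$ be a convex $k$-gon of aspect ratio $\rho$, let $0<\epsilon<1$, and put $R=k^2\epsilon^{-1}\log\rho$. Every set of $n$ points in the plane has a $\{C\}$-local $(1+\epsilon)$-spanner with $O(Rn)$ edges. If $R\le n$, it can be built deterministically in $\mathbf{MPC}$ in $O(1)$ rounds, $O(Rn)$ total memory and $O(Rn\log n)$ total time.
\end{theorem}
\begin{proof}
The convex hull of two distinct sides of $C$ is a triangle or a convex quadrilateral of aspect ratio at most $\rho$. Run \Cref{alg:local} on each of these $O(k^2)$ polygons, with $\theta=\epsilon/\Lambda$ and the bound $\max\{\rho,2\}$, and take the union of the graphs. If $p$ and $q$ lie in a homothet $D$ of $C$, the chord of $D$ through them has its ends on two distinct sides. The convex hull of these sides contains $p$ and $q$ and lies in $D$. So \Cref{lem:tri} or \Cref{lem:quad} gives the required path.

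The construction consists of $O(R)$ batches of at most $n$ queries, each with a fixed cone and direction that depend only on $C$ and $\epsilon$. Making $O(R)$ copies of $n$ points takes $O(1+\log_mR)=O(1)$ rounds. Using \Cref{lem:mpc}, we first answer in parallel all batches for the plain edges and the points $a'$. We then compute and copy the auxiliary apexes, and answer all batches for the shifted edges.
\end{proof}

Each point stores only the $O(R)$ edges that it added. A machine that holds the points of a homothet of $C$, together with their lists, therefore holds a spanner of these points without any further communication.

\section{Lower Bounds}
All our lower bounds come from one configuration. It generalizes the examples of~\cite{ah} for rectangles, disks and thin triangles, in which every point of a collinear cluster must be joined to every point of a second set.

\subsection{Fans}
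A \emph{$t$-fan of size $h$} consists of homothets $D_1,\dots,D_h$ of members of $\mathcal F$ and points $q_1,\dots,q_h$ such that:
\begin{itemize}
\item[(F1)] some segment $\ell$ centered at the origin meets each $D_j$ exactly in the origin;
\item[(F2)] $q_j$ is an interior point of $D_j$;
\item[(F3)] for $i\ne j$, either $q_i\notin D_j$ or $|q_i|>t|q_j|$.
\end{itemize}
We use the same definitions for convex bodies in $\mathbb R^d$. Suppose that one hyperplane meets each $D_j$ in a single point, and that these points are distinct. Moving each of them slightly into its own $D_j$ then gives (F2) and (F3).

\begin{lemma}\label{lem:fan}
If $\mathcal F$ has a $t$-fan of size $h$, then for every $n>h$ there are $n$ points on which every $\mathcal F$-local $t$-spanner has at least $h(n-h)$ edges. Their spread is $O(n)$, with a constant that depends on the fan.
\end{lemma}
\begin{proof}
Take $q_1,\dots,q_h$ and a set $A$ of $n-h$ equally spaced points on a short piece of $\ell$ around the origin. The length of this piece depends only on the fan and $t$. For $a\in A$, the homothet $a+D_j$ contains $a$ and no other point of $A$, by (F1). It contains $q_j$, by (F2). Since $D_j$ is closed, (F3) shows that every other $q_i$ in $a+D_j$ satisfies $|aq_i|>t|aq_j|$. So the only admissible path from $a$ to $q_j$ is the edge $aq_j$.
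\end{proof}

\subsection{One Shape That Is Not a Convex Polygon}
A point of a convex body is \emph{exposed} if it is the unique maximizer of some linear function. By Straszewicz's theorem~\cite{schneider}, every extreme point is a limit of exposed points.

\begin{lemma}\label{lem:one}
If $\mathcal F$ contains a shape $C$ that is not a convex polygon, then it has $t$-fans of every size, for every $t\ge1$.
\end{lemma}
\begin{proof}
We will find a point $z$ and a unit vector $e$ such that:
\begin{itemize}
\item[(a)] $z+\mu e\notin C$ for all small $\mu>0$;
\item[(b)] $e$ is a limit of unit vectors that point from $z$ to interior points of $C$;
\item[(c)] every neighborhood of $z$ contains a point $z'$ such that some segment centered at $z'$ meets $C$ exactly in $z'$.
\end{itemize}

These conditions suffice. Put $z$ at the origin, and suppose that $D_i=\lambda_iC$ and $q_i$ have been chosen for $i<j$. By (a), there is a $\mu>0$ with $\mu e\notin D_i$ and $t\mu<|q_i|$ for all $i<j$. By (b), there is a unit vector $e'$ that points to an interior point of $C$ and is so close to $e$ that $q_j=\mu e'$ still avoids these closed sets. Choose $\lambda_j$ so that $q_j$ is interior to $D_j=\lambda_jC$. After $h$ steps, (F2) and (F3) hold. They still hold if every $D_j$ is replaced by $\lambda_j(C-z')$ for a point $z'$ close enough to the origin. Taking $z'$ from (c) gives (F1).

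It remains to find $z$ and $e$. Let $K$ be the convex hull of $C$. All its extreme points belong to $C$.

Suppose first that $K$ is not a polygon. Then a sequence of distinct extreme points converges along $\partial K$, from one side, to a point $z$. Let $e$ be the limit of the directions from $z$ to these points, which is the one-sided tangent at $z$. The ray from $z$ in direction $e$ meets $K$ only in $z$. Otherwise $\partial K$ would start with a segment on that side, and extreme points could not approach $z$ along it. This gives (a). Condition (b) holds because $C$ is the closure of its interior, and (c) follows from Straszewicz's theorem.

Suppose now that $K$ is a polygon, so $C\ne K$. Since the complement of $C$ is connected, some point of $\partial K$ is not in $C$. Take this point as the origin, with $K\subseteq\{y\le0\}$. It lies on a side with endpoints $(x_0,0),(x_1,0)\in C$, where $x_0<0<x_1$. For $\kappa>0$, maximize $g=y+\kappa x$ over $C\cap\{x\le0\}$. The maximum is at least $\kappa x_0$. On $C\cap\{x=0\}$, the function $g$ is at most a negative constant that does not depend on $\kappa$. So, for small $\kappa$, all maximizers have $x<0$. The boundary of a planar convex set has only countably many edge directions, so we can also choose $\kappa$ such that the maximizer $z$ is unique.

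Then $z$ is a strict local maximum of $g$ on $C$, which gives (c) with $z'=z$. As $g(z)<0<g(x_1,0)$, some interior point of $C$ has a larger value of $g$ than $z$. The direction $e$ from $z$ to that point satisfies (a) and (b).
\end{proof}

\subsection{Infinitely Many Convex Polygons}

\begin{lemma}\label{lem:many}
If $\mathcal F$ contains infinitely many pairwise non-homothetic convex polygons, then it has $t$-fans of every size, for every $t\ge1$.
\end{lemma}
\begin{proof}
Suppose first that the sides of these polygons have infinitely many outer unit normals. Rotate the plane so that the normals accumulate at $(0,-1)$. After a reflection in the vertical axis, if necessary, the lower sides of the polygons have arbitrarily small positive slopes. Translate each polygon so that the rightmost of its lowest points is the origin. The side that leaves the origin counterclockwise has some polar angle $\psi>0$, and the polygon lies in the sector of polar angles $[\psi,\pi]$. By convexity, $\psi$ is at most the inclination of any lower side of positive slope. So we can choose polygons $D_1,\dots,D_h$ with $\psi_1>\dots>\psi_h>0$.

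The line of inclination $\psi_h/2$ through the origin gives (F1). Take any interior point $q_1$ of $D_1$. For $j>1$, take an interior point $q_j$ of $D_j$ with polar angle in $(\psi_j,\psi_{j-1})$ and $|q_j|<|q_{j-1}|/t$. For $i<j$ we then have $q_j\notin D_i$ and $|q_i|>t|q_j|$, which is (F3).

Suppose now that there are only finitely many normals. Infinitely many of the polygons then have the same set of normals. Label their vertices $v_1,\dots,v_k$ so that equal labels have equal normal cones. If two such polygons agree in the directions of all vectors $v_b-v_a$, they are homothetic. Indeed, a homothety matches $v_1$ and $v_2$, and every other vertex is determined by its directions from these two. Hence, for some $a\ne b$, the vector $v_b-v_a$ takes infinitely many directions.

Choose $h$ polygons in which these directions are distinct. Let $\nu_a$ and $\nu_b$ be interior to the normal cones at $v_a$ and $v_b$. Translate and scale each polygon so that $v_a=0$ and $\langle\nu_b,v_b\rangle=1$. The line through the origin orthogonal to $\nu_a$ gives (F1). The line $\langle\nu_b,x\rangle=1$ meets each polygon only in its vertex $v_b$. These vertices are distinct, which gives (F2) and (F3).
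\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal F$ be a nonempty family of shapes.
\begin{enumerate}
\item If $\mathcal F$ consists of homothets of finitely many convex polygons, then for every $0<\epsilon<1$, every set of $n$ points has an $\mathcal F$-local $(1+\epsilon)$-spanner with $O(n/\epsilon)$ edges. The constant depends only on $\mathcal F$.
\item Otherwise, for every $t\ge1$ and $n\ge2$, there are $n$ points on which every $\mathcal F$-local $t$-spanner has at least $\lfloor n^2/4\rfloor$ edges. Moreover, for fixed $t$, the worst-case size over sets of spread at most $n^2$ is superlinear in $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case, take the union of the graphs of \Cref{thm:upper}. In the second case, \Cref{lem:one} or \Cref{lem:many} gives $t$-fans of every size. Apply \Cref{lem:fan} with $h=\lfloor n/2\rfloor$. For the last claim, apply it with an arbitrary fixed $h$ and let $n$ grow.
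\end{proof}

\subsection{Triangles and Higher Dimensions}
The next theorem shows that, for triangles, \Cref{thm:upper} is optimal in $n$, $\epsilon$ and $\rho$ simultaneously. It refines the example in~\cite{ah}, which uses a thin right triangle and stretch $3/2$.

\begin{theorem}\label{thm:triangle}
Let $T$ be a triangle of aspect ratio $\rho$, and let $0<\epsilon<1$. For all sufficiently large $n$, there are $n$ points on which every $\{T\}$-local $(1+\epsilon)$-spanner has $\Omega(\epsilon^{-1}n\log\rho)$ edges.
\end{theorem}
\begin{proof}
Put the longest side of $T$ on the line $y=1$ and the opposite vertex at the origin. This side has length $\rho$ and contains $(0,1)$, so the norms of its points cover the interval $[1,\sqrt{1+\rho^2/4}]$. In its relative interior, choose $h=\Omega(\epsilon^{-1}\log\rho)$ points with $|q_j|>(1+\epsilon)|q_{j+1}|$. Rescale each of them slightly so that also $y(q_1)<\dots<y(q_h)$. Let $D_j=\lambda_jT$, where $\lambda_j$ is slightly larger than $y(q_j)$. Then $q_j$ is interior to $D_j$, and $q_i\notin D_j$ for $i>j$. The horizontal axis gives (F1). So this is a $(1+\epsilon)$-fan, and \Cref{lem:fan} gives $hn/2$ edges for $n\ge2h$.
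\end{proof}

Finally, the first case of \Cref{thm:dichotomy} has no counterpart above the plane. We use a theorem of Ewald, Larman and Rogers~\cite{elr}: the directions of the segments in the boundary of a convex body form a set of measure zero on the unit sphere.

\begin{theorem}\label{thm:high}
Let $C\subset\mathbb R^d$ be a compact convex set with nonempty interior, where $d\ge3$. For every $t\ge1$ and $n\ge2$, there are $n$ points on which every $\{C\}$-local $t$-spanner has at least $\lfloor n^2/4\rfloor$ edges.
\end{theorem}
\begin{proof}
Choose a direction $e$ that is parallel to no segment in $\partial C$, and project $C$ along $e$ onto a convex body $C'\subset\mathbb R^{d-1}$. The line over any boundary point of $C'$ meets $C$ in a single point. Let $Z$ be the set of these single points. Let $w$ be an exposed point of $C$, the unique maximizer of $\langle\nu,\cdot\rangle$.

Since $d-1\ge2$, infinitely many lines through the projection of $w$ meet $\partial C'$ in another point. So, for $h=\lfloor n/2\rfloor$, there are $z_1,\dots,z_h\in Z\setminus\{w\}$ such that the lines $z_jw$ are distinct. Put
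\[
D_j=\frac{C-z_j}{\langle\nu,w-z_j\rangle}.
\]
The line through the origin in direction $e$ gives (F1). The hyperplane $\langle\nu,x\rangle=1$ meets $D_j$ only in the image of $w$, and these images are distinct. This gives (F2) and (F3), so \Cref{lem:fan} applies.
\end{proof}

\end{document}
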